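# The limits of a minimax theorem of Ricceri for level sets with prescribed normals

Claude

*Autonomous unpublished manuscript*

Let $X,Y$ be non-empty sets and $f:X\times Y\to\mathbf R$. A minimax theorem gives hypotheses under which
$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y).\tag{1}$$

We deal with theorems in which convexity in $x$ is replaced by the absence of local, non-global minima. The first one was proved by O. Yu. Borenshtein and V. S. Shul'man for continuous $f$, and by J. Saint Raymond in the following form:

**THEOREM A** ([2], Theorem 1; [10], Theorem 1). – *Equality (1) holds if $X$ is a compact metric space, $Y$ is a real interval, the functions $f(x,\cdot)$ are continuous and concave, and the functions $f(\cdot,y)$ are lower semicontinuous and have no local minima other than global ones.*

B. Ricceri then relaxed both concavity and compactness. For a topology $\tau$, let $\tau_s$ be the topology whose closed sets are the sequentially $\tau$-closed sets. Throughout, $(X,\tau)$ is a topological space and $\tau_1$ is a topology on $X$ weaker than $\tau_s$.

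**THEOREM B** ([6], Theorem 1). – *Equality (1) holds if $Y$ is a real interval and the following conditions are met:*

$(b_1)$ *the functions $f(x,\cdot)$ are continuous and quasi-concave;*

$(b_2)$ *the functions $f(\cdot,y)$ are $\tau_1$-lower semicontinuous, and all their $\tau_1$-local minima are global;*

$(b_3)$ *for some $\rho>\sup_Y\inf_Xf$ and some $y_0\in Y$, the set $K=\{x\in X:f(x,y_0)\le\rho\}$ is sequentially $\tau$-compact.*

A companion theorem, which assumes that $f(\cdot,y)$ is inf-compact and has a unique global minimum, was also first proved for intervals [7]. It was later extended to all convex sets ([5], [8]). Theorem B has no such extension: take the unit circle as $X$, the unit disc as $Y$, and $f(x,y)=\langle x,y\rangle$ (compare [9], Remark 1).

Intervals have another analogue in $\mathbf R^n$, namely the convex sets whose outer normals are taken from a given set $H$. Our aim is to find out for which $H$ Theorem B survives. We give a necessary and sufficient condition whenever $H$ is finite or lies in no closed hemisphere. In the latter case, at most $2n$ normals can be allowed. For instance, the theorem is true for the normals of a trapezoid and false for those of any other convex quadrilateral. We also determine, for finite $H$, what changes when compactness or concavity is restored.

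Let $H$ be a non-empty set of unit vectors of $\mathbf R^n$. It is *one-sided* if it lies in a closed hemisphere. A set is *$H$-convex* if it is empty or is the intersection of a (possibly empty) family of half-spaces of the form $\{\langle u,\cdot\rangle\le c\}$ or $\{\langle u,\cdot\rangle<c\}$, with $u\in H$. Apart from the admission of open half-spaces, this is Boltyanski's notion [1].

A real function $\varphi$ on a convex set $Y\subseteq\mathbf R^n$ is *$H$-quasi-concave* if each set $\{\varphi\ge r\}$ is the intersection of $Y$ with an $H$-convex set. A typical example is the minimum of finitely many functions $g_u(\langle u,\cdot\rangle)$, with $u\in H$ and $g_u$ non-increasing. We replace $(b_1)$ by

$(b_1^H)$ *the functions $f(x,\cdot)$ are continuous and $H$-quasi-concave.*

For $n=1$ and $H=\{-1,1\}$, the $H$-convex sets are the intervals and $(b_1^H)$ is $(b_1)$.

A *representation* of $u\in H$ (in $H$) is an identity
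$$u=\sum_{v\in B}c_vv,$$
where $B\subseteq H\setminus\{u\}$ is linearly independent and every $c_v$ is positive. Since all these vectors have norm one, necessarily $\sum_{v\in B}c_v>1$. By Carathéodory's theorem, $u$ has a representation if and only if it belongs to the convex cone $\operatorname{cone}(H\setminus\{u\})$.

We call $H$ *expansive* if there is a function $w:H\to[0,+\infty[$, with finite non-empty support, such that every $u$ with $w(u)>0$ has a representation satisfying
$$w(u)<\sum_{v\in B}c_vw(v).$$
For example, the four directions of $e_1=(1,0)$, $e_2=(0,1)$, $(1,-2)$, $(-2,1)$ form an expansive set. Indeed, $e_1=2e_2+(1,-2)$ and $e_2=2e_1+(-2,1)$, so we can take as $w$ the characteristic function of $\{e_1,e_2\}$. A set with an expansive subset is itself expansive.

Here is our main result:

**THEOREM 1.** – *Assume that $H$ is finite or is not one-sided. Then the following assertions are equivalent:*

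$(i)$ *for every $(X,\tau)$ and $\tau_1$, every $H$-convex set $Y$ with non-empty interior, and every $f$ satisfying $(b_1^H)$, $(b_2)$, $(b_3)$, equality (1) holds;*

$(ii)$ *$H$ is not expansive.*

*If $H$ is not one-sided and has more than $2n$ elements, both assertions are false. Whenever they are false, there is a counterexample in which $Y=\mathbf R^n$, $X$ is a simplex with one vertex removed, and $f$ is continuous and piecewise affine.*

The first part of the next statement shows that the number $2n$ is sharp.

**COROLLARY 1.** – *(a) Let $H=\{\pm u_1,\dots,\pm u_k\}$, where no two of the $u_j$ are parallel. Then $(i)$ holds if and only if $u_1,\dots,u_k$ are linearly independent.*

*(b) Let $n=2$, and let $H$ not be one-sided. Then $(i)$ holds if and only if $H$ is the set of outer normals of a triangle, or of a convex quadrilateral with two parallel sides.*

More sets $H$ become admissible if compactness is assumed for all parameters. Call a non-empty finite set $G$ of unit vectors *redundant* if $u\in\operatorname{cone}(G\setminus\{u\})$ for all $u\in G$. The normals of a regular pentagon form such a set, and no set with fewer than five elements does (Remark 2).

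**THEOREM 2.** – *Let $H$ be finite and $Y=\mathbf R^n$. If $H$ has no redundant subset, then (1) holds for every $f$ which satisfies $(b_1^H)$ and $(b_2)$, and satisfies $(b_3)$ with one $\rho$ for all $y_0\in Y$. If $H$ has a redundant subset, then (1) fails for some such $f$, with $X$ a compact simplex and $f$ continuous and piecewise affine.*

Under concavity, no finite $H$ has to be excluded:

**THEOREM 3.** – *Let $H$ be finite, let $Y\subseteq\mathbf R^n$ be any convex set with non-empty interior, and let $f$ satisfy $(b_1^H)$, $(b_2)$, $(b_3)$. Assume that the functions $f(x,\cdot)$ are concave or, more generally, that*

$(b_4)$ *$f(x,y)<f(x,z)$ implies $f(x,y)<f(x,y')$ for all $y'\in\,]y,z[$.*

*Then (1) holds.*

Example 1 will show that Theorem 3 fails for a countable closed set $H$ in the plane. Thus four normals suffice for a counterexample under Ricceri's hypotheses. Five are needed if $X$ is sequentially compact and $Y=\mathbf R^n$, and infinitely many are needed under concavity.

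The theorems will be derived from four propositions. We first collect some elementary facts.

Let $K$ be sequentially $\tau$-compact. Since $\tau_1$-closed sets are sequentially $\tau$-closed, we have:

**(C)** A non-increasing sequence of non-empty $\tau_1$-closed subsets of $K$ has a common point. Consequently, a $\tau_1$-lower semicontinuous function $g:X\to\,]-\infty,+\infty]$ attains its infimum whenever some set $\{g<c\}$ or $\{g\le c\}$, with $c\in\mathbf R$, is non-empty and contained in $K$.

Let $P$ be a polyhedron with non-empty interior, and write all linear inequalities with unit normals. The following facts are standard ([11], Chapters 7 and 8):

**(P1)** $P$ is defined by its facet inequalities, and these occur in every finite system of inequalities defining $P$.

**(P2)** If an inequality is valid on $P$ and is an equality at a relative interior point of a facet, then it is the inequality of that facet.

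**(P3)** If $u\neq0$ and $\sup_P\langle u,\cdot\rangle<+\infty$, there are a linearly independent set $B$ of facet normals and numbers $c_v>0$ such that $u=\sum_{v\in B}c_vv$ and $\sup_P\langle u,\cdot\rangle=\sum_{v\in B}c_v\sup_P\langle v,\cdot\rangle$.

Until the end of the proof of Proposition 2, $H$ is finite, $Y$ is convex with non-empty interior, and $f$ satisfies $(b_1^H)$ and $(b_2)$. Let $r\in\mathbf R$ be such that
$$C_r(x)=\{y\in Y:f(x,y)>r\}$$
is non-empty for every $x\in X$. This set is open in $Y$, so it has non-empty interior. For $u\in H$, put
$$h_r(x,u)=\sup_{y\in C_r(x)}\langle u,y\rangle,\qquad \mu_r(u)=\inf_{x\in X}h_r(x,u).$$
Also put
$$P_r(x)=\{y\in\mathbf R^n:\langle u,y\rangle\le h_r(x,u)\ \text{ for all }u\in H\}.$$
The polyhedron $P_r(x)$ contains $C_r(x)$, so the supremum of $\langle u,\cdot\rangle$ over it is $h_r(x,u)$. Each function $h_r(\cdot,u)$ is $\tau_1$-lower semicontinuous, because $\{h_r(\cdot,u)>t\}$ is the union of the sets $\{f(\cdot,y)>r\}$ with $y\in Y$ and $\langle u,y\rangle>t$.

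We have
$$y\in Y,\quad\langle u,y\rangle<h_r(x,u)\ \text{ for all }u\in H\quad\Longrightarrow\quad y\in C_r(x).\tag{2}$$
Indeed, choose points $z_u\in C_r(x)$ with $\langle u,z_u\rangle>\langle u,y\rangle$. Every $H$-convex set containing all the $z_u$ contains $y$, and so $f(x,y)\ge\min_{u\in H}f(x,z_u)>r$.

Applying (2) along segments that end at an interior point of $C_r(x)$, we see that
$$Y\cap P_r(x)\ \text{ is the closure of }C_r(x)\text{ in }Y.\tag{3}$$

For $n=1$, the numbers $h_r(x,\pm1)$ give the endpoints of the interval $C_r(x)$. The idea of producing a local minimum by optimizing an endpoint is due to Ricceri ([6], proof of Theorem 2). In higher dimension it works when the optimal inequality defines a facet:

**PROPOSITION 1.** – *Let $x\in X$, $v\in H$ and $y\in\operatorname{int}Y$ satisfy*
$$\langle v,y\rangle=h_r(x,v)=\mu_r(v),\qquad \langle u,y\rangle<h_r(x,u)\ \text{ for all }u\in H\setminus\{v\}.$$
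*Then $\inf_Xf(\cdot,y)=r$.*

PROOF. The set
$$U=\{\xi\in X:\langle u,y\rangle<h_r(\xi,u)\ \text{ for all }u\in H\setminus\{v\}\}$$
is a $\tau_1$-neighbourhood of $x$. Let $\xi\in U$. Since $\langle v,y\rangle\le h_r(\xi,v)$, (2) gives $y-tv\in C_r(\xi)$ for all small $t>0$. Hence $f(\xi,y)\ge r$.

On the other hand, $y+tv\in Y\setminus C_r(x)$ for all small $t>0$, so $f(x,y)\le r$. Thus $x$ is a $\tau_1$-local minimum of $f(\cdot,y)$ with value $r$. By $(b_2)$, it is global. $\triangle$

**PROPOSITION 2.** – *Suppose in addition that $Y$ is $H$-convex and that $r>\sup_Y\inf_Xf$. Let $u\in H$ and $x\in X$ satisfy*
$$\mu_r(u)=h_r(x,u)<\sup_Y\langle u,\cdot\rangle.$$
*Then $u$ has a representation such that $\mu_r(v)<+\infty$ for all $v\in B$ and*
$$\mu_r(u)>\sum_{v\in B}c_v\mu_r(v).$$

PROOF. Put $\sigma(v)=\sup_Y\langle v,\cdot\rangle$, so that $h_r(x,v)\le\sigma(v)$ for all $v\in H$. By (P1) and (P3), there are a linearly independent set $B\subseteq H$ of facet normals of $P_r(x)$ and numbers $c_v>0$ with
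$$u=\sum_{v\in B}c_vv,\qquad h_r(x,u)=\sum_{v\in B}c_vh_r(x,v).$$
For $v\in B$ we have $\mu_r(v)\le h_r(x,v)<+\infty$. Since
$$h_r(x,u)<\sigma(u)\le\sum_{v\in B}c_v\sigma(v),$$
some $v_0\in B$ satisfies $h_r(x,v_0)<\sigma(v_0)$.

Take $y$ in the relative interior of the facet with normal $v_0$. By (P2), $\langle v,y\rangle<h_r(x,v)$ for all $v\in H\setminus\{v_0\}$. Hence $\langle v,y\rangle<\sigma(v)$ for all $v\in H$. These inequalities define an open set, which lies in $Y$ because $Y$ is $H$-convex. So $y\in\operatorname{int}Y$.

As $\inf_Xf(\cdot,y)<r$, Proposition 1 forces $\mu_r(v_0)<h_r(x,v_0)$. This gives the required strict inequality. Finally, $u\notin B$. Otherwise linear independence would give $B=\{u\}$ and $v_0=u$, whereas $\mu_r(u)=h_r(x,u)$. $\triangle$

We now construct the counterexamples. Each inequality will reach its optimal position only where it is a consequence of the others, or will not reach it at all.

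**PROPOSITION 3.** – *Let $H$ be expansive and $Y=\mathbf R^n$. Then there are a simplex with one vertex removed, $X$, and a continuous piecewise affine function $f$ satisfying $(b_1^H)$, $(b_2)$, $(b_3)$ for the Euclidean topology $\tau=\tau_1$, such that*
$$\sup_Y\inf_Xf=0,\qquad\inf_X\sup_Yf\ge1.$$
*If $H$ has a redundant subset, then $H$ is expansive and $X$ can instead be taken to be a compact simplex.*

PROOF. Let $w$ be as in the definition of an expansive set, and let $S$ be its support. For each $u\in S$, fix a corresponding representation $u=\sum_{v\in B_u}c_{uv}v$, and put $\gamma_u=\sum_{v\in B_u}c_{uv}>1$. Let $G$ be the union of $S$ and all the sets $B_u$. If $H$ has a redundant subset, we can take its characteristic function as $w$ and use representations within that subset. In this case $G=S$.

After multiplying $w$ by a large constant, we have
$$w(u)+2\gamma_u\le\sum_{v\in B_u}c_{uv}w(v)\qquad(u\in S).\tag{4}$$
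By linear independence, there are points $y^u\in\mathbf R^n$ with $\langle v,y^u\rangle=1-w(v)$ for all $v\in B_u$. Put $M=2+\max_{u\in S}\|y^u\|$.

Let $\Delta\subset\mathbf R^S$ be the simplex whose vertices are $0$ and the coordinate vectors $e^u$, $u\in S$. For $v\in G$, define the affine function $a_v$ on $\Delta$ by
$$a_v(0)=1,\qquad a_v(e^u)=\begin{cases}-w(u)&\text{if }v=u,\\ 2-w(v)&\text{if }v\in B_u,\\ M&\text{otherwise.}\end{cases}$$
Comparing the values at the vertices, we see that $a_v$ has exactly one global minimum in $\Delta$. It is $e^v$ if $v\in S$, and $0$ if $v\notin S$.

Take $X=\Delta\setminus\{0\}$. When $G=S$, we may also take $X=\operatorname{conv}\{e^u:u\in S\}$, and what follows applies to both choices. Define
$$f(x,y)=\max\Big\{0,\ \min_{v\in G}\big(a_v(x)-\langle v,y\rangle\big)\Big\}.$$
Condition $(b_1^H)$ is clear.

To check $(b_2)$, suppose that $x$ is a local minimum of $f(\cdot,y)$ with $f(x,y)>0$. Choose $u\in G$ with $f(x,y)=a_u(x)-\langle u,y\rangle$. For $\xi\in X$ near $x$,
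$$a_u(\xi)-\langle u,y\rangle\ge f(\xi,y)\ge f(x,y).$$
So $x$ is a local, hence global, minimum of the affine function $a_u$ on the convex set $X$. If $u\notin S$, no such minimum exists. Therefore $u\in S$ and $x=e^u$. But then (4) yields
$$f(x,y)=-w(u)-\langle u,y\rangle\ge\sum_{v\in B_u}c_{uv}\big(a_v(e^u)-\langle v,y\rangle\big)\ge\gamma_uf(x,y),$$
which is impossible. Thus $f(\cdot,y)$ vanishes at each of its local minima, and these are global.

Next, we have $a_v(e^u)-\langle v,y^u\rangle\ge1$ for all $u\in S$ and $v\in G$. For $v\in B_u$ this is an equality, for $v=u$ it follows from (4), and otherwise it follows from the choice of $M$. Since also $a_v(0)=1$, taking convex combinations gives
$$f\Big(x,\sum_{u\in S}x_uy^u\Big)\ge1\qquad(x\in X).$$
Hence $\inf_X\sup_Yf\ge1$.

Now suppose that, for some $y$, the function $f(\cdot,y)$ is positive on $X$. Then $-\langle u,y\rangle>w(u)$ for $u\in S$, and $\langle v,y\rangle\le1$ for $v\in G\setminus S$. Let $t>1$ be the least of the numbers $-\langle u,y\rangle/w(u)$, $u\in S$, and let $u$ attain it. Then $-\langle v,y\rangle\ge tw(v)-1$ for every $v\in G$. By (4),
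$$tw(u)=-\sum_{v\in B_u}c_{uv}\langle v,y\rangle\ge t\big(w(u)+2\gamma_u\big)-\gamma_u>tw(u).$$
This contradiction shows that $\inf_Xf(\cdot,y)=0$ for all $y$.

Finally, the formula for $f$ defines a continuous function on $\Delta\times\mathbf R^n$, with value $1$ at $(0,0)$. So $\{x\in X:f(x,0)\le\frac12\}$ is compact, and $(b_3)$ holds. $\triangle$

It remains to bound the size of non-expansive sets. A classical result says that a minimal positively spanning subset of $\mathbf R^n$ has at most $2n$ elements (see [3]). It does not apply here, since the normals of a trapezoid, for instance, need not form a minimal set.

Call a finite set $W$ of unit vectors *balanced* if $\sum_{v\in W}\alpha_vv=0$ for some strictly positive coefficients. Equivalently, $\operatorname{cone}W=\operatorname{span}W$. The empty set is balanced. We write $|W|$ for the cardinality of $W$ and $\dim W$ for the dimension of its span.

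**PROPOSITION 4.** – *Let $W$ be non-empty, balanced and not expansive. Then $W$ has a balanced subset $W'$ with*
$$\dim W'<\dim W,\qquad |W'|-\dim W'=|W|-\dim W-1.\tag{5}$$
*Moreover, $|W|\le2\dim W$.*

PROOF. Call $u\in W$ *essential in $W$* if it has no representation in $W$. We first prove, by induction on $|W|$, that $W$ has a non-empty balanced subset $V$ all of whose elements are essential in $W$.

For $w\in[0,+\infty[^W$ and $u\in W$, let $\Psi(w)(u)$ be the maximum of $\sum_{v\in B}c_vw(v)$ over the finitely many representations of $u$ in $W$. Put $\Psi(w)(u)=0$ if $u$ is essential. As in the usual fixed point proof of the Perron–Frobenius theorem, apply Brouwer's theorem to the map
$$w\mapsto\frac{w+\Psi(w)}{\|w+\Psi(w)\|_1}$$
on the simplex $\{w\ge0:\|w\|_1=1\}$. We obtain $w\ne0$ and $\lambda\ge0$ with $\Psi(w)=\lambda w$. Since $W$ is not expansive, $\lambda\le1$. Thus every representation in $W$ of every $u\in W$ satisfies
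$$\sum_{v\in B}c_vw(v)\le w(u).\tag{6}$$
Let $Z=\{v\in W:w(v)=0\}$, and let $W_0$ be the union of all balanced subsets of $Z$. Then $W_0$ is a balanced proper subset of $W$.

Suppose first that $W_0\neq\emptyset$, and consider a representation in $W$ of some $u\in W_0$. By (6), $B\subseteq Z$. Substitute this representation for $u$ in a strictly positive dependence of $W_0$. It follows that $(W_0\setminus\{u\})\cup B$ is balanced, whence $B\subseteq W_0$. So every vector essential in $W_0$ is essential in $W$, and the inductive hypothesis applied to $W_0$ provides $V$.

Suppose now that $W_0=\emptyset$. The vectors $\hat v=(v,w(v))\in\mathbf R^{n+1}$, $v\in W$, have no non-trivial non-negative dependence, since its support would be a balanced subset of $Z$. So they generate a pointed cone, and no two of them lie on the same ray. Let $V$ be the set of those $v$ for which $\hat v$ lies on an extreme ray of this cone. Projecting onto $\mathbf R^n$, we get $\operatorname{cone}V=\operatorname{cone}W$. Thus $V$ is non-empty and balanced.

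Assume that some $u\in V$ has a representation in $W$. Then $\operatorname{cone}(W\setminus\{u\})=\operatorname{cone}W$, so $W\setminus\{u\}$ is non-empty and balanced. It is therefore not contained in $Z$, and a strictly positive dependence of it shows that $(0,1)\in\operatorname{cone}\{\hat v:v\ne u\}$. By (6), the vector
$$\hat u=\sum_{v\in B}c_v\hat v+\Big(w(u)-\sum_{v\in B}c_vw(v)\Big)(0,1)$$
belongs to the same cone. This contradicts extremality and completes the induction.

Now consider the pointed polyhedral cone
$$D=\Big\{\alpha\in[0,+\infty[^W:\sum_{v\in W}\alpha_vv=0\Big\},$$
whose dimension is $|W|-\dim W\ge1$. Each face of $D$ has the form $\{\alpha\in D:\operatorname{supp}\alpha\subseteq W'\}$, where $W'$ is the support of a relative interior point of the face. This $W'$ is balanced, and the face has dimension $|W'|-\dim W'$.

Choose $\beta\in D$ with support $V$. The facets of $D$ have only the origin in common, so one of them does not contain $\beta$. The corresponding set $W'$ satisfies the equality in (5) and omits some $u\in V$. As $u$ is essential, $u\notin\operatorname{cone}W'=\operatorname{span}W'$. This proves (5).

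Since $W'$ is not expansive either, (5) and induction on $\dim W$ give $|W|-\dim W\le\dim W$. $\triangle$

*Proof of Theorem 1.* Proposition 3 gives the counterexamples, and hence $(i)\Rightarrow(ii)$.

Suppose that $H$ is neither one-sided nor expansive. The open hemispheres centred at the points of $H$ cover the unit sphere. By compactness, some finite subset of $H$ positively spans $\mathbf R^n$. Every larger finite subset of $H$ is balanced, so Proposition 4 gives $|H|\le2n$.

It remains to prove $(ii)\Rightarrow(i)$ for finite $H$. Let $Y$ and $f$ be as in $(i)$, and suppose that (1) fails. After a translation, $y_0=0$. Fix $r$ with
$$\sup_Y\inf_Xf<r<\min\{\rho,\inf_X\sup_Yf\},\tag{7}$$
and put $w(u)=\max\{0,-\mu_r(u)\}$ for $u\in H$.

There is $x\in X$ with $f(x,0)<r$. By (3), $0\notin P_r(x)$, so $w$ is not identically zero.

Let $w(u)>0$. The non-empty set $\{h_r(\cdot,u)<0\}$ lies in $K$, because $h_r(x,u)<0$ implies $f(x,0)\le r$. By (C), the infimum $\mu_r(u)$ is attained. In particular, $w$ is finite-valued. Since $\mu_r(u)<0\le\sup_Y\langle u,\cdot\rangle$, Proposition 2 provides a representation of $u$ with
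$$-w(u)=\mu_r(u)>\sum_{v\in B}c_v\mu_r(v)\ge-\sum_{v\in B}c_vw(v).$$
Thus $H$ is expansive, contrary to $(ii)$. $\triangle$

*Proof of Corollary 1.* (a) The set $H$ is balanced. If it is not expansive, Proposition 4 gives $k\le\dim H$, so the $u_j$ are linearly independent. Conversely, if they are linearly independent, no element of $H$ has a representation.

(b) If $H$ is not expansive, it has three or four elements. If it has four, the set $W'$ in (5) satisfies $\dim W'\le1$ and $|W'|=\dim W'+1$, so it is a pair of opposite vectors. In both cases, the polygon $\{y:\langle u,y\rangle\le1\text{ for all }u\in H\}$ is of the required type.

Conversely, no normal of a triangle has a representation. Let $H=\{e,-e,u,v\}$, with $u$ and $v$ on opposite sides of the line $\mathbf Re$. Then $u$ and $v$ have no representation, while a representation of $\pm e$ can involve only $u$ and $v$. A function $w$ as in the definition of an expansive set would therefore vanish at $u$ and $v$, and then also at $\pm e$. $\triangle$

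*Proof of Theorem 2.* The second assertion is contained in Proposition 3. For the first, suppose that (1) fails, and fix $r$ as in (7). Put $G=\{u\in H:\mu_r(u)<+\infty\}$. As in the proof of Theorem 1, (3) shows that $G\ne\emptyset$.

For $u\in G$, choose $y$ with $\langle u,y\rangle>\mu_r(u)$. The non-empty set $\{h_r(\cdot,u)<\langle u,y\rangle\}$ lies in $\{f(\cdot,y)\le\rho\}$. So $\mu_r(u)$ is attained, by (C). Proposition 2 now gives a representation of $u$ with $B\subseteq G$. Hence $G$ is redundant, a contradiction. $\triangle$

*Proof of Theorem 3.* Suppose that (1) fails, and fix $s$ with
$$\sup_Y\inf_Xf<s<\min\{\rho,\inf_X\sup_Yf\}.$$
Let $\{y_j\}_{j\ge1}$ be dense in $Y$. The sets $\{x:f(x,y_j)\le s\text{ for }0\le j\le k\}$ are $\tau_1$-closed, lie in $K$, and decrease to the empty set. By (C), they are empty for large $k$. We replace $Y$ by $\operatorname{conv}\{y_0,\dots,y_k\}$ with $k$ large, which preserves all the hypotheses. We may thus assume that $Y$ is a polytope with non-empty interior and that $C_s(x)\ne\emptyset$ for every $x$.

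The function $m=\inf_Xf$ is upper semicontinuous on $Y$, and $m(y_0)$ is finite by (C). So $m$ has a finite maximum $a<s$. Let $N$ be the set where it is attained, and put $Q(x)=Y\cap P_a(x)$. By (3) and $(b_4)$, we have $Q(x)=\{f(x,\cdot)\ge a\}$. Hence
$$N=\bigcap_{x\in X}Q(x)=\{y\in Y:\langle u,y\rangle\le\mu_a(u)\ \text{ for all }u\in H\}.\tag{8}$$

Call a facet of $Q(x)$ *inner* if its inequality is not a facet inequality of $Y$. By (P1), its inequality is then $\langle v,\cdot\rangle\le h_a(x,v)$ for some $v\in H$. By (P2), its relative interior points lie in $\operatorname{int}Y$ and satisfy all the other inequalities of $P_a(x)$ strictly.

We claim that some $Q(x_0)$ has an inner facet $\Phi$, with normal $v$, such that
$$\Phi\cap N\ne\emptyset,\qquad h_a(x_0,v)\le\langle v,y_0\rangle.\tag{9}$$

First let $y_0\notin N$. On a segment from $y_0$ to a point of $N$, let $y^*$ be the first point belonging to $N$. By (8), some $u\in H$ satisfies $\langle u,y^*\rangle=\mu_a(u)<\langle u,y_0\rangle$. The set $\{h_a(\cdot,u)<\langle u,y_0\rangle\}$ lies in $K$, so (C) gives $x_0$ with $h_a(x_0,u)=\mu_a(u)$. Then $Q(x_0)$ contains $y^*$ but no point of $]y^*,y_0]$. Hence one of its facet inequalities is an equality at $y^*$ and is violated at $y_0$. Since $y_0\in Y$, this facet is inner, and (9) holds.

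Now let $y_0\in N$. It suffices to show that $y_0$ lies on an inner facet of some $Q(x)$. If it does not, each $Q(x)$ coincides with $Y$ near $y_0$. Fix $z\in\operatorname{int}Y$ and put $J=[y_0,z]$. Then $J$ meets the interior of every $Q(x)$, and (2) gives $\sup_Jf(x,\cdot)>a$ for all $x$. On the other hand, Theorem B applied on $J$ gives $\inf_X\sup_Jf=a$, and this infimum is attained by (C). This contradiction proves the claim.

Put $t=h_a(x_0,v)$. By (8) and (9), $t=\mu_a(v)$. Proposition 1, at the level $a$, shows that the relative interior of $\Phi$ lies in $N$. So $\Phi\subseteq N$.

Fix $\bar y$ in the relative interior of $\Phi$. Choose $\delta>0$ such that the closed ball of centre $\bar y$ and radius $\delta$ lies in $\operatorname{int}Y$, and such that $\langle u,\bar y\rangle+\delta<\max_\Phi\langle u,\cdot\rangle$ for all $u\in H\setminus\{v,-v\}$. Since $\Phi\subseteq N$, the inequalities
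$$h_r(x,v)>t-\delta,\qquad h_r(x,u)>\langle u,\bar y\rangle+\delta\quad(u\in H\setminus\{v,-v\})\tag{10}$$
hold for $r=a$ and every $x\in X$.

As $r$ decreases to $a$, each $h_r(x,u)$ increases to $h_a(x,u)$. So the sets of those $x\in K$ for which (10) fails, which are $\tau_1$-closed, decrease to the empty set. By (C), we can fix $r\in\,]a,s[$ such that (10) holds for all $x\in K$.

The set $\{h_r(\cdot,v)\le t\}$ contains $x_0$ and lies in $K$. Indeed, if $x\notin K$, then $C_r(x)$ is a neighbourhood of $y_0$ in $Y$. It therefore meets the segment $]y_0,\bar y+\delta v]$, on which $\langle v,\cdot\rangle>t$ by (9). Hence, by (C) and (10), there are $x_1\in K$ and $\theta\in[0,\delta[$ with
$$h_r(x_1,v)=\mu_r(v)=t-\theta.$$

Put $y=\bar y-\theta v$. Then $y\in\operatorname{int}Y$ and $\langle v,y\rangle=h_r(x_1,v)$. By (10), $\langle u,y\rangle<h_r(x_1,u)$ for $u\in H\setminus\{v,-v\}$. If $-v\in H$, the same inequality holds for $u=-v$, since $C_r(x_1)$ has non-empty interior. Proposition 1 gives $m(y)=r>a$, contrary to the definition of $a$. $\triangle$

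Finiteness cannot be weakened to countability in Theorem 3, even when $H$ is closed and $X$ is compact.

**EXAMPLE 1.** – Let
$$X=\{x\in[0,+\infty[^3:x_1+x_2+x_3=1\},\qquad Y=\{y\in\mathbf R^3:y_1+y_2+y_3=0\},$$
and identify $Y$ with $\mathbf R^2$. With $T=\{0,\frac12,\frac13,\dots\}$, define
$$f(x,y)=\min\big\{x_i+t^2x_j+(1-t)y_i+ty_j:\ i\ne j,\ t\in T\big\}.$$
This function is continuous, and it is concave in $y$. It satisfies $(b_1^H)$, where $H$ consists of the normalized orthogonal projections onto $Y$ of the vectors $-(1-t)e_i-te_j$. The set $H$ is closed and countable, with three accumulation points. Condition $(b_3)$ holds because $X$ is compact. Moreover, $\inf_Xf(\cdot,y)=\min_iy_i$, so $\sup_Y\inf_Xf=0$.

To check $(b_2)$, let $x$ be a local minimum of $f(\cdot,y)$, and let $(i,j,t)$ realize $f(x,y)$. Then $x$ is a local, hence global, minimum of $\xi\mapsto\xi_i+t^2\xi_j$ on $X$. So $x_i=0$ and $tx_j=0$. If $t>0$, we get
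$$f(x,y)=(1-t)y_i+ty_j\ge\min\{y_i,y_j\}\ge f(x,y).$$
In every case, therefore, some index $k$ satisfies $x_k=0$ and $f(x,y)=y_k$. It follows that $t^2x_l+t(y_l-y_k)\ge0$ for all $l\ne k$ and all $t\in T$. Dividing by $t>0$ and letting $t\to0$ gives $y_l\ge y_k$. So $x$ is a global minimum.

Finally, given $x\in X$, choose $l$ with $x_l\ge\frac13$. Let $y_l=-\frac29$, and let the other two coordinates of $y$ be $\frac19$. In the definition of $f(x,y)$, the terms with $j\ne l$ are at least $\frac19$. Those with $j=l$ are at least $\frac19+\frac13(t^2-t)\ge\frac1{36}$. Thus $\inf_X\sup_Yf\ge\frac1{36}$, and (1) fails.

**REMARK 1.** – The assumption on $H$ in Theorem 1 cannot be dropped. Let $H=\{u\in\mathbf R^3:\|u\|=1,\ u_3>0\}$. This set is not expansive: given $w$, a vector $u$ maximizing $w(u)/u_3$ satisfies $\sum_{v\in B}c_vw(v)\le w(u)$ for each of its representations. Now take the unit circle as $X$, put $Y=\mathbf R^2\times\mathbf R$, and define
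$$f(x,(z,s))=\langle x,z\rangle-\|z\|^2-e^s.$$
This function is concave in $(z,s)$ and has negative derivative in $s$, so $(b_1^H)$ holds. Conditions $(b_2)$ and $(b_3)$ hold too, but the two sides of (1) are $0$ and $\frac14$. We have no criterion for infinite one-sided sets.

**REMARK 2.** – The obstruction in Theorem 2 is familiar from the theory of polytopes. A finite set is *positively 2-spanning* in a subspace $L\neq\{0\}$ containing it if every open linear half-space of $L$ contains at least two of its elements. Such configurations are Gale diagrams of polytopes ([4], Section 5.4). They are redundant, since they still positively span $L$ after any one vector is removed.

Conversely, let $G$ be redundant, and let $L$ be the largest subspace contained in $\operatorname{cone}G$. Then $L\ne\{0\}$, for otherwise a vector of $G$ on an extreme ray would have no representation. Since $L$ is a face of $\operatorname{cone}G$, the set $G\cap L$ is redundant and positively spans $L$. Every open linear half-space of $L$ contains one of its vectors, and then a second one, taken from a representation of the first.

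So $H$ has a redundant subset exactly when it contains a Gale diagram of this kind. In such a diagram $\dim L\ge2$, and a linear hyperplane of $L$ through one of the vectors leaves at least two on each side. Hence a redundant set has at least five elements.
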